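# A UNIVERSAL FEEDBACK LAW FOR THE ALMOST GLOBAL SOLUTION OF NONLINEAR PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work concerns dynamical systems that evolve on the feasible set of a nonlinear program, have its critical points as equilibria, and strictly decrease the objective elsewhere. We give one explicit, smooth, time-invariant feedback law of this kind, which uses only values and first derivatives of the data. For every smooth problem with compact sublevel sets and linearly independent active constraints: (a) along almost every non-constant solution, the gap between the objective and the lowest value still accessible by descent tends to zero, (b) if any system of this kind, even one designed with full knowledge of the problem, reaches the optimal value from a dense set of points, then ours does so from almost every non-critical point, and (c) if the non-optimal critical points have codimension at least two, connected sublevel sets suffice for almost global convergence to the global solutions. No convexity, analyticity, strict complementarity or non-degeneracy of critical points is assumed.

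## 1. Introduction

Differential equations with feasible, descending solutions are a classical tool for Nonlinear Programming (NLP). Karafyllis [12] treated their design as a feedback stabilization problem in which the objective is the Control Lyapunov Function. Consider the problem

$$\min\{\theta(x):x\in S\}, \tag{1.1}$$

$$S:=\{x\in\mathbb R^n: h(x)=0,\ g(x)\le 0\}, \tag{1.2}$$

where $\theta:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ ($m<n$) and $g:\mathbb R^n\to\mathbb R^k$ are $C^\infty$. Let $\theta^*$ be the optimal value and $\Phi\subseteq S$ the set of critical (Karush-Kuhn-Tucker) points. We call a vector field $F$ on $S$ a *solver* if it has the following three properties, taken from [12].

Property 1: $F$ is locally Lipschitz and $S$ is positively invariant for $\dot x=F(x)$.

Property 2: $F(x)=0$ if and only if $x\in\Phi$.

Property 3: $\nabla\theta(x)F(x)<0$ on $S\setminus\Phi$.

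The construction in [12] also meets a fourth requirement.

Property 4: $F$ is given by an explicit formula that does not involve the unknown critical points.

These properties force convergence to $\Phi$, but a point of $\Phi$ need not solve the problem, even locally. The paper [12] asks that the remaining freedom in $F$ be used to make convergence as good as possible. We study the qualitative side of this question: how low can a solver given by a formula be guaranteed to descend?

There is an evident limit. A non-constant solution can neither climb nor pass through an equilibrium. Hence no solver started at $x\in S\setminus\Phi$ gets below

$$\underline\theta(x):=\inf\big\{\theta(y):\ y\text{ is joined to }x\text{ by a continuous path in }\{z\in S\setminus\Phi:\theta(z)\le\theta(x)\}\big\}. \tag{1.3}$$

We ask that, asymptotically, this be the only limit.

Property 5: For almost every $x(0)\in S\setminus\Phi$, $\ \theta(x(t))-\underline\theta(x(t))\to0$ as $t\to\infty$.

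The solvers of [12] and the safe gradient flow [2] do not have Property 5 (Example 4.1). Gradient methods avoid strict saddles from almost every point [13,18], and the gradient flow avoids certain non-strict saddles [1]. Methods using second or third derivatives exclude saddles that these derivatives detect [3,15]. With a single linear inequality constraint, projected gradient descent can converge to a strict saddle from an open set [16]. Connected sublevel sets are often taken as evidence that descent will succeed [9,22], but the existence of a descending path does not make a given flow follow it. Annealing [8] finds global minima by giving up descent, determinism and time-invariance. Closest in spirit is level set teleportation [19], which moves to a point of large gradient by solving an auxiliary non-convex program. To our knowledge, no solver with Properties 4 and 5 was known, even without constraints.

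The paper makes two contributions:

- Theorem 2.2 gives a $C^\infty$ feedback law with Properties 1–5. The formula depends only on $n,m,k$, and its arguments are $x$ and the values and first derivatives of the data at $x$.
- Theorem 3.1 characterizes the problems for which some solver reaches $\theta^*$ almost globally (in the sense of [20]), and shows that our formula does so for all of them. These statements are counterparts of Artstein's theorem [5] and Sontag's universal formula [21].

The law searches the current level set, with $\theta$ itself serving as the clock. Exhaustive search through a list of controllers goes back to Mårtensson [14], and conjugation with rapidly growing parameters is familiar from Anosov and Katok [4]. The difficulty here is that a smooth feedback without memory must stop when the search succeeds and undo the search when it fails. The gains we use are extremely large. The results describe what feedback can achieve, and we claim neither a convergence rate nor numerical efficiency.

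Section 2 contains the construction and the main theorem. Section 3 treats convergence to global solutions, Section 4 gives examples and Section 5 concludes. Auxiliary results are proved in the Appendix.

**Notations**

∗ Gradients are row vectors and a prime denotes transposition. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$, and $\mathbf 1=(1,\dots,1)'$.

∗ Sets such as $\{\theta\le c\}$ are subsets of $S$. The limit set of the solution starting at $x_0$ is $\omega(x_0)$.

∗ $\psi(t)=e^{-1/t}$ for $t>0$ and $\psi(t)=0$ otherwise. It acts on vectors componentwise.

∗ $\chi(t)=\psi(t)/(\psi(t)+\psi(1-t))$. This function is smooth and non-decreasing, and equals $0$ for $t\le0$ and $1$ for $t\ge1$. Its derivative is $\dot\chi$.

## 2. Construction of a universal feedback law

We use the two assumptions of [12].

**(H1)** *$S\neq\emptyset$, and $\{\theta\le\theta(x_0)\}$ is compact for each $x_0\in S$.*

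**(H2)** *At each point of $S$, the gradients of the equality constraints and of the active inequality constraints are linearly independent.*

By (H2), $S$ is a manifold with corners of dimension $d:=n-m$. "Almost every" refers to its $d$-dimensional volume, denoted by $\mathrm{vol}$.

Let $A,B$ be the Jacobians of $h,g$ and let $s:=-g$. Omitting the argument $x$, define

$$\begin{gathered}H=I-A'(AA')^{-1}A,\qquad Q=BHB'+\mathrm{diag}(s),\\ P=Q^{-1}BH,\qquad G=H-P'QP,\qquad v=P\nabla\theta'.\end{gathered} \tag{2.1}$$

The matrix $Q$ is positive definite on $S$ [12, Lemma 2.2], so these objects are smooth near $S$. If $m=0$ we take $H=I$. If $k=0$, terms containing $P$ or $v$ are absent. Set

$$\gamma=\nabla\theta\,G\,\nabla\theta',\qquad \rho=\gamma+v'\psi(v),\qquad \beta=\frac{\rho}{1+(\mathbf 1'v)^2}, \tag{2.2}$$

$$F_0=-G\nabla\theta'-P'(\psi(v)+\beta\mathbf 1),\qquad r=-\nabla\theta\,F_0. \tag{2.3}$$

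The field $F_0$ is a member of the family in [12], smoothed by $\psi$ and given an inward push by $\beta$. The function $r$ measures non-criticality.

**Lemma 2.1:** *Under (H2) the following hold.*

*a) On $S$ we have $AF_0=0$ and $r\ge\gamma/2\ge0$. Moreover, $r(x)=0$ if and only if $x\in\Phi$.*

*b) On each compact subset of $S$ there is $C>0$ such that $\nabla s_iF_0\ge r/C-Cs_i$ for all $i$.*

*c) The set $M=\{(x,z)\in\mathbb R^{n+k}:h(x)=0,\ s_i(x)=z_i^2/4\text{ for all }i\}$ is a smooth $d$-manifold, and $\gamma(x)$ is the squared norm of the gradient of $\theta|_M$ at $(x,z)$.*

Part (c) is the squared slack variable device used for gradient flows in [10]. Next define

$$p=H\nabla\theta',\qquad \Pi=H-pp'/|p|^2,\qquad \sigma=s_1\cdots s_k, \tag{2.4}$$

with $\sigma=1$ if $k=0$. Since $r=-p'F_0$, the orthogonal projector $\Pi$ is defined wherever $r>0$. It satisfies $A\Pi=0$ and $\nabla\theta\,\Pi=0$.

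*Scales.* Let $T_0=1$ and $T_{i+1}=2^{T_i}$. *Generation* $j\ge1$ uses the numbers

$$\zeta=\frac1{T_{3j}},\quad \lambda=\frac1{T_{3j+1}},\quad \varphi=\frac1{T_{3j+2}},\quad \delta=\frac1{T_{3j+3}},\quad L=T_{3j+4}. \tag{2.5}$$

We attach the index $j$ to them only when needed.

*Trials.* A *trial* of generation $j$ is a triple $(c,a,w)$ with

$$c\in\lambda\mathbb Z\cap[-j,j],\qquad a\in(\delta^2\mathbb Z\cap[-j,j])^n,\qquad w\in\{0,\pm e_1,\dots,\pm e_n\}^L.$$

Number all trials $\nu=1,2,\dots$, first by generation, then by decreasing $c$, and then lexicographically. Let $\nu_j$ be the last number in generation $j$, and let $\tau_\nu=1/T_{4\nu+4}$.

Trial $\nu$ is assigned an interval of levels $[b_\nu-(2L+1)\tau_\nu,\ b_\nu]$. Within a generation, the intervals of the trials that share $c$ are placed end to end, in order, downwards from $c$. The intervals of one generation have total length at most $\delta<\lambda$, so their interiors are disjoint.

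*Pulses.* For trial $\nu=(c,a,w)$, put $\xi=(x-a)/\delta$ and

$$D=\chi(2r/\zeta-2)\,\chi(4-r/\zeta)\,\chi(\sigma/\varphi-1)-|\xi|^2-16|(I-\Pi)\xi|^2. \tag{2.6}$$

We call the product of the three cut-offs in (2.6) the *gate*. Define $2L+1$ vector fields, all equal to zero where $r\le\varphi$:

$$\begin{aligned}X_i&=\delta^2\,\chi(r/\varphi-1)\,\chi(5-r/\zeta)\,\chi(16|\xi|^2-4)\,\sigma\,\Pi w_i &&(i=1,\dots,L),\\ X_{L+1}&=T_{4\nu}\,\psi(D)\,\Pi\,(a-x),\\ X_{2L+2-i}&=-X_i&&(i=1,\dots,L).\end{aligned} \tag{2.7}$$

They are applied one after another as $\theta$ decreases:

$$Y_\nu(x)=\frac1{\tau_\nu}\sum_{i=1}^{2L+1}\dot\chi\Big(\frac{b_\nu-\theta(x)}{\tau_\nu}-i+1\Big)X_i(x). \tag{2.8}$$

*The feedback law.* Let $\alpha_1=1$ and $\alpha_{j+1}=1/T_{4\nu_j+5}$. Define

$$F=\alpha(r)\Big(F_0+r\sum_{\nu\ge1}Y_\nu\Big),\qquad \alpha(t)=\sum_{j\ge1}(\alpha_j-\alpha_{j+1})\,\chi(t/\zeta_j-6). \tag{2.9}$$

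Generation $j$ acts only where $\varphi_j<r<5\zeta_j$. These zones are disjoint, so at most one pulse is non-zero at any point.

**Theorem 2.2:** *Suppose that (H1) and (H2) hold. Then the vector field (2.9) is $C^\infty$ near $S$ and is a solver. Moreover, for almost every $x_0\in S\setminus\Phi$, the solution of $\dot x=F(x)$, $x(0)=x_0$, satisfies*

$$\lim_{t\to\infty}\theta(x(t))=\lim_{t\to\infty}\underline\theta(x(t)). \tag{2.10}$$

**Remark 2.3:** The first $L$ pulses of a trial move the state along its level set. If the state arrives near $a$ and $r$ is comparatively large there, the middle pulse pulls it into the ball $|\xi|\le1/2$, where the remaining pulses vanish. Otherwise the last $L$ pulses bring it back. Continuity forces intermediate outcomes for some initial points, and the growing gains make these rare.

**Remark 2.4:** The word "almost" cannot be removed for any solver. For $\theta=(x_1^2-1)^2+x_2^2$ on $\mathbb R^2$, the basins of the two minimizers are open and disjoint, so they do not cover the connected set $\mathbb R^2\setminus\{0\}$. Some non-constant solution therefore tends to the origin. Along it $\theta\to1$, while $\underline\theta=0$.

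**Proof of Theorem 2.2:**

*Step 1: $F$ is a smooth solver.* For every $q$, the series $\sum\alpha_j\zeta_j^{-q}$ converges. Thus $\alpha$ is smooth, with $\alpha(0)=0$ and $\alpha(t)>0$ for $t>0$. On the zone of generation $j$ we have $\alpha(r)=\alpha_{j+1}$. On a compact set, the $C^q$ norm of the sum of the $Y_\nu$ of generation $j$ is bounded by a fixed power of $T_{4\nu_j+4}$. After multiplication by $\alpha_{j+1}=2^{-T_{4\nu_j+4}}$, these bounds are summable. Hence $F$ is $C^\infty$.

All pulses annihilate $h$ and $\theta$, and they vanish where $\sigma=0$. By Lemma 2.1, $AF=0$, and $\nabla s_iF\ge0$ where $s_i=0$. Nagumo's theorem and (H2) give Property 1. The identity $\nabla\theta F=-\alpha(r)r$ and Lemma 2.1(a) give Properties 2 and 3. By (H1) and LaSalle's principle, solutions exist for all $t\ge0$, $r(x(t))\to0$, and $\theta(x(t))$ decreases to a limit $\ell$.

*Step 2: Analysis of one generation.* Call a level $c$ *regular* if $\gamma>0$ on $\{\theta=c\}$. By Lemma 2.1(c) and Sard's theorem, almost every level is regular. A compact regular level set is the image of a compact manifold, so it has finitely many components.

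If $S$ is compact, let $S_0=S$ and $c_0=\max_S\theta$. Otherwise, $S$ is exhausted by countably many compact sets $S_0=\{\theta\le c_0\}$ with $c_0$ regular, and we fix one of them. In both cases $S_0$ is a compact manifold with corners, because $\gamma>0$ makes $\nabla\theta$ independent of the active gradients. It suffices to treat $x_0\in S_0\setminus\Phi$.

Below, $C$ denotes positive constants that depend only on the problem and on $S_0$. The generation $j$ is taken sufficiently large. Each of $\lambda,\varphi,\delta,1/L$ is then smaller than any prescribed power of its predecessor in (2.5).

Parametrize a non-constant solution by the decrease $u$ of the objective:

$$\frac{dx}{du}=\frac{F_0}{r}+\sum_\nu Y_\nu,\qquad \frac{d\theta}{du}=-1. \tag{2.11}$$

Let $x[c]$ denote its point at level $c\in(\ell,\theta(x_0)]$.

Since $|p|\ge r/C$, the derivative of $\Pi$ is bounded by $C/r$. Also $|\nabla D|\le C/\delta$ where $r\ge\zeta/2$ and $|\xi|\le2$. Differentiating (2.7) on a fixed neighborhood of $S_0$ gives

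$$\mathrm{Lip}(X_i|_{S_0})+\sup_{S_0}|\mathrm{div}X_i|\le\begin{cases}1,&i\ne L+1,\\ CT_{4\nu},&i=L+1.\end{cases} \tag{2.12}$$

Divergences are taken on the manifold $h=0$. Put $\varepsilon_\nu=1/T_{4\nu+3}$. Trials of generation $j$ satisfy $\nu>\nu_{j-1}\ge L_{j-1}\ge3j+10$. Therefore

$$L\le T_\nu,\qquad \sum_{\nu\text{ of generation }j}\varepsilon_\nu\le\delta^2e^{-L}. \tag{2.13}$$

No pulse acts in the bands $\varphi/2\le r\le\varphi$ and $5\zeta\le r\le7\zeta$, so $|dr/du|\le C/\varphi$ there. This gives the following fact.

**(B)** *While $\theta$ decreases by at most $\delta$, a solution that starts with $r\ge\varphi$ keeps $r>\varphi/2$, one that starts with $r\le6\zeta$ keeps $r<7\zeta$, and one that starts with $r>6\zeta$ keeps $r>5\zeta$.*

In particular, a solution that begins a trial with $r\ge\varphi$ completes it.

Let $\bar b_\nu=b_\nu-L\tau_\nu$ be the level at which the middle pulse begins. Define

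$$E_\nu=\{x\in S_0\setminus\Phi:\ 0<D<\eta_\nu,\ |\xi|>1/2\},\qquad \eta_\nu=1/T_{4\nu-2}.$$

We call trial $\nu$ *ambiguous for $x_0$* if the solution reaches the level $\bar b_\nu$, has $r>\varphi/2$ all the way from $x_0$ to that level, and satisfies $x[\bar b_\nu]\in E_\nu$. Let $\Psi$ be the composition of the time-one maps of $X_1,\dots,X_L$, applied in that order. Both $\Psi$ and $D$ depend only on $j,a,w$.

The following claims are proved in the Appendix.

**Claim 1:** *Every interval of length $\zeta^3$ in $(-\infty,c_0]$ contains a level $c\in\lambda\mathbb Z$ with $\gamma\ge\lambda^2$ on $\{\theta=c\}$.*

**Claim 2:** *Let $c\le c_0$ satisfy $\gamma\ge\lambda^2$ on $\{\theta=c\}$. Let $x\in\{\theta=c\}$ satisfy $r(x)\le\zeta$ and $s_i(x)\ge\zeta^3$ for all $i$. If the component of $\{\theta=c\}$ through $x$ contains a point with $r\ge3\zeta$, then $D(\Psi(x))\ge1/4$ for some pair $(a,w)$ of generation $j$.*

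**Claim 3:** *Suppose that a solution begins trial $\nu$ at $x$, with $\varphi\le r(x)\le6\zeta$, and ends it at $x^+$. Suppose that $y:=x[\bar b_\nu]\notin E_\nu$. Then $|y-\Psi(x)|\le\varepsilon_\nu$. If $D(y)\le0$, then $|x^+-x|\le\varepsilon_\nu$. If $D(y)>0$, then $r(x^+)>3\zeta/4$.*

**Claim 4:** *For almost every $x_0\in S_0\setminus\Phi$, only finitely many trials are ambiguous.*

*Step 3: Entire components of level sets become almost critical.* Fix $x_0$ as in Claim 4. Take $j$ so large that $r(x_0)>6\zeta$ and no trial of generation $j$ is ambiguous. We show that there is a regular level $c_j\in(\ell,\theta(x_0))$ such that

$$r<3\zeta_j\ \text{ on the component }\Gamma_j\text{ of }\{\theta=c_j\}\text{ through }x[c_j]. \tag{2.14}$$

Call a level *free* if it is not interior to a trial interval of generation $j$. By (B), $r>5\zeta$ from $x_0$ down to the first free level.

Let $c^-$ be the largest free level in $(\ell,\theta(x_0)]$ with $r(x[c^-])\le\zeta/2$. It exists, since otherwise (B) would give $r>\varphi/2$ along the whole solution. For the same reason, $r>\varphi/2$ at all levels $\ge c^-$. Let $c^+$ be the smallest free level above $c^-$ with $r(x[c^+])\ge3\zeta/4$.

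Every trial of generation $j$ whose interval lies in $[c^-,c^+]$ begins with $r>\zeta/2$ and ends with $r<3\zeta/4$. By (B), it begins with $r\le6\zeta$. It is not ambiguous, so Claim 3 gives

$$D(y)\le0\quad\text{and}\quad|x^+-x|\le\varepsilon_\nu. \tag{2.15}$$

At the free levels of $(c^-,c^+)$ we have $\zeta/2<r<3\zeta/4$, and no pulse acts. If we delete the trial intervals, whose total length is at most $\delta$, the solution therefore obeys $dx/du=F_0/r$ up to jumps of total size at most $\delta$.

Since $|dr/du|\le C/\zeta$ and $r$ drops by at least $\zeta/4$, we get $c^+-c^-\ge\zeta^2/C$. By Lemma 2.1(b), $ds_i/du\ge1/C$ whenever $s_i\le\zeta^2$. Consequently, $s_i\ge\zeta^2/C-C\delta\ge\zeta^3$ at all free levels in the lower half of $[c^-,c^+]$.

Use Claim 1 to choose $c_j\in\lambda\mathbb Z$ in $[c^-+\lambda,(c^-+c^+)/2]$. This level is free and lies in $[-j,j]$, and all trials $(c_j,a,w)$ take place inside $[c^-,c^+]$.

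If (2.14) fails, Claim 2 provides $(a,w)$ with $D(\Psi(x[c_j]))\ge1/4$. By (2.13) and (2.15), the trial $(c_j,a,w)$ begins within $\delta^2e^{-L}$ of $x[c_j]$. The map $\Psi$ is $e^L$-Lipschitz by (2.12), so in this trial $|y-\Psi(x[c_j])|\le2\delta^2$. Hence $D(y)\ge1/4-C\delta>0$, which contradicts (2.15). This proves (2.14).

*Step 4: A topological argument.* Since $r>0$ along the solution, (2.14) implies $c_j\to\ell$. The function $\underline\theta(x(t))$ is non-decreasing and at most $\ell$. Suppose that its limit is smaller than $\ell-\varepsilon$ for some $\varepsilon>0$.

Put $x_j=x[(c_j+\ell)/2]$. There is a path $\pi_j$ in $\{\theta\le\theta(x_j)\}\setminus\Phi$ from $x_j$ to a point $y_j$ with $\theta(y_j)<\ell-\varepsilon$. The function $r$ has a positive minimum on $\pi_j$, so $\pi_j$ misses $\Gamma_i$ for all large $i$. After passing to a subsequence, we may assume that:

- $c_{j+1}<\theta(x_j)<c_j$ for all $j$;
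- no $\pi_j$ meets any $\Gamma_i$;
- all $y_j$ lie in one path component of $\{\theta<\ell\}$.

The last condition is obtained by letting the $y_j$ converge.

For $j\ge2$, form a loop $\mathcal L_j$ in $S_0$. It follows the solution from $x_{j-1}$ to $x_j$, then $\pi_j$, then a path in $\{\theta<\ell\}$ to $y_{j-1}$, and finally $\pi_{j-1}$ backwards. This loop meets $\Gamma_j$ exactly once, with $\theta$ strictly decreasing there, and meets no other $\Gamma_i$.

Choose an open neighborhood $O_i$ of $\Gamma_i$ in $S_0$ whose closure misses the other components of $\{\theta=c_i\}$. Choose $\kappa_i>0$ with $|\theta-c_i|\ge\kappa_i$ on the relative boundary of $O_i$. Define $f_i:S_0\to\mathbb R/\mathbb Z$ by

$$f_i=\chi\Big(\frac12+\frac{\theta-c_i}{2\kappa_i}\Big)\bmod1\ \text{ on }O_i,\qquad f_i=0\ \text{ elsewhere.}$$

This map is continuous, and $f_i^{-1}(1/2)=\Gamma_i$. Thus $f_i\circ\mathcal L_j$ has degree $\pm1$ if $i=j$ and degree $0$ otherwise. The loops are therefore linearly independent in $H_1(S_0;\mathbb Z)$. This is impossible, because a compact manifold with corners has finitely generated homology. Hence (2.10) holds. ◁

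## 3. Global solutions of NLP problems

We now compare the feedback law (2.9) with all other solvers.

**Theorem 3.1:** *Under (H1) and (H2), the following statements are equivalent.*

*a) There is a solver for which $\theta(x(t))\to\theta^*$ from a dense set of initial points in $S\setminus\Phi$.*

*b) $\underline\theta(x)=\theta^*$ for every $x\in S\setminus\Phi$.*

*c) For the feedback law (2.9), $\theta(x(t))\to\theta^*$ from almost every initial point in $S\setminus\Phi$.*

The solver in (a) need not have Property 4, and may be built from the solution of the problem. By (H1), $\theta(x(t))\to\theta^*$ means that $x(t)$ approaches the set of global solutions.

**Proof:** Assume (a) and let $x\in S\setminus\Phi$. Follow the given solver from $x$ to a point $y$ with $\theta(y)<\theta(x)$. A small path-connected neighborhood of $y$ lies in $\{\theta<\theta(x)\}\setminus\Phi$. It contains a point whose solution has $\theta\to\theta^*$, and this solution avoids $\Phi$ by uniqueness. This gives (b). Theorem 2.2 shows that (b) implies (c). Finally, (c) implies (a), because sets of full volume are dense. ◁

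When the non-optimal critical points are too few to separate $S$, they are no obstacle at all.

**Corollary 3.2:** *Suppose that (H1) and (H2) hold and that $\Phi\cap\{\theta>\theta^*\}$ has zero $(d-1)$-dimensional Hausdorff measure. For a solution of $\dot x=F(x)$ with $F$ given by (2.9), let $\ell=\lim\theta(x(t))$, and let $K$ be the connected component of $\{\theta\le\ell\}$ containing $\omega(x_0)$. Then, for almost every $x_0\in S$:*

*a) $\theta\equiv\ell$ on $K$. In particular, if the sublevel sets are connected, then $\ell=\theta^*$.*

*b) If $\theta$ takes finitely many values on each compact subset of $\Phi$, then every point of $K$ is a local minimizer.*

**Remark 3.3:** The hypothesis in (b) holds for real analytic data, since points of $\Phi$ lift to critical points of the analytic function $\theta|_M$. The corollary excludes saddles of any order, whether isolated or not. It also excludes every local minimizer from which a path of constant value leads to further descent.

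**Proof:** Initial points in $\Phi$ are either optimal or belong to a null set. So let $x_0\notin\Phi$ satisfy (2.10). Let $O_t$ be the component of $\{\theta<\theta(x(t))\}$ containing $x(t+1)$. It is open in $S$, is path-connected, and contains $K$. We show that

$$\underline\theta(x(t))\le\inf_{O_t}\theta\le\ell. \tag{3.1}$$

This is clear if the infimum equals $\ell$. Otherwise, let $\inf_{O_t}\theta<\ell_1<\ell$. Follow a path in $O_t$ from $x(t+1)$ until $\theta$ first equals $\ell_1$. This path lies in one component $O$ of $\{\theta^*<\theta<\theta(x(t))\}$.

The set $\Phi\cap O$ is relatively closed and has zero $(d-1)$-dimensional measure. Hence $O\setminus\Phi$ is dense in $O$ and path-connected. Indeed, in a convex chart the rays from an outside point through such a set fill zero volume, so any two outside points can be joined by two segments avoiding it. Thus $\underline\theta(x(t))\le\ell_1$, which proves (3.1).

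By (2.10), $\inf_{O_t}\theta\to\ell$, and (a) follows. This infimum is attained in $O_t$ at a local minimizer, which belongs to $\Phi$. Under the hypothesis of (b), the infimum must therefore equal $\ell$ for large $t$. This proves (b). ◁

## 4. Examples

**Example 4.1:** Let $S=\mathbb R^2$ and $\theta(x)=3x_1^4+4x_1^3+x_2^2$. The critical points are the global minimizer $(-1,0)$ and the origin, which is not a local minimizer. By Corollary 3.2, the feedback law (2.9) drives almost every point to $(-1,0)$.

Now let $\tilde F$ be any solver that satisfies an angle condition $\nabla\theta\tilde F\le-\kappa|\nabla\theta||\tilde F|$ near the origin, with $\kappa>0$. This includes every field $-R_1(x)\nabla\theta'$ with $R_1$ locally Lipschitz and positive definite. For this problem it therefore includes the whole family of [12] and the flow of [2]. For small $\varepsilon>0$, consider the non-empty open set

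$$O=\{x_1>0,\ \theta<16x_1^3,\ \theta<\varepsilon\}.$$

On the part of its boundary where $x_1>0$ and $\theta=16x_1^3$, we have $x_2^2\ge x_1^3$. Hence

$$\frac{d}{dt}(\theta-16x_1^3)\le\big(48x_1^2-2\kappa x_1^{3/2}\big)|\tilde F|<0.$$

The only boundary point with $x_1=0$ is the origin. Thus $O$ is positively invariant, and every solution in $O$ converges to the origin. No choice of the free parameters in [12] yields Property 5.

**Example 4.2:** Consider the Burer-Monteiro form of the Max-Cut semidefinite program:

$$\min\big\{\mathrm{tr}(U'\Lambda U):\ U\in\mathbb R^{N\times q},\ |U_i|^2=1\text{ for every row }U_i\big\}. \tag{4.1}$$

Here $\Lambda$ is symmetric, $q\ge3$ and $q(q+1)/2>N$. For almost every $\Lambda$, all second-order critical points are optimal [6]. However, even for $q=N/2$ there are cost matrices with non-optimal local minimizers, near which Riemannian gradient descent is trapped [17]. We show that *for every $\Lambda$, the feedback law (2.9) reaches the optimal value from almost every initial point.*

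Assumptions (H1) and (H2) hold. At a critical point, $\Omega U=0$, where $\Omega$ is $\Lambda$ minus the diagonal matrix of multipliers. The Hessian on $S$ is the form $2\,\mathrm{tr}(V'\Omega V)$ on matrices with $V_i\perp U_i$. If $\Omega$ is positive semidefinite, then $U$ is optimal by weak duality.

The non-optimal critical points form a semialgebraic set. If it had dimension at least $d-1$, the Hessian would have rank at most one at one of its points. Variations of row $i$ alone, which fill a space of dimension $q-1\ge2$, would give $\Omega_{ii}=0$. Variations of rows $i$ and $l$ along a unit vector orthogonal to both would then give the form $4\Omega_{il}t_1t_2$, so $\Omega_{il}=0$. Thus $\Omega=0$, contradicting non-optimality.

Corollary 3.2 now shows that almost every solution approaches a component $K$ of $\{\theta\le\ell\}$ consisting of local minimizers of value $\ell$. We finish with the rank reduction argument of [7,11].

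If $U\in K$ has rank $q$, choose a symmetric $\Delta\neq0$ such that $U\Delta U'$ has zero diagonal. Choose its sign so that it has a negative eigenvalue. Along the feasible curve $U(I+t\Delta)^{1/2}$, the objective is affine in $t$ and has a local minimum at $t=0$, so it is constant. Increasing $t$ leads to a point of $K$ of rank less than $q$.

At such a point, take a unit vector $z$ with $Uz=0$. Every $V=yz'$ is tangent, so $y'\Omega y\ge0$ for all $y\in\mathbb R^N$. Hence $\ell=\theta^*$.

## 5. Conclusions

Among solvers that keep feasibility and use the objective as a Lyapunov function, advance knowledge of the problem gives no advantage for almost global convergence to the optimal value. One smooth, first-order, memoryless law succeeds whenever any solver does, and the condition for success is topological.

The result is qualitative and concerns continuous time. Whether Property 5 can be achieved with moderate gains, and at what cost after discretization, remains open.

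## Appendix

**Proof of Lemma 2.1:** From $H^2=H$, $AH=0$ and $BHB'=Q-\mathrm{diag}(s)$ we obtain $AG=0$, $AP'=0$ and

$$BG=\mathrm{diag}(s)P,\qquad BP'=I-\mathrm{diag}(s)Q^{-1},\qquad G=G^2+P'\mathrm{diag}(s)P. \tag{A.1}$$

Hence $AF_0=0$ and

$$\gamma=|H(\nabla\theta'-B'v)|^2+\sum_is_iv_i^2.$$

Therefore $\rho\ge\gamma\ge0$ on $S$. If $\rho=0$, then $\mu=-v$ satisfies

$$\mu\ge0,\qquad \mathrm{diag}(s)\mu=0,\qquad H(\nabla\theta'+B'\mu)=0,$$

and these are the Karush-Kuhn-Tucker conditions. Conversely, these conditions give $BH\nabla\theta'=-Q\mu$, so $v=-\mu$ and $\rho=0$. Since $r=\rho+\beta\mathbf 1'v\in[\rho/2,3\rho/2]$, part (a) follows.

By (A.1),

$$-BF_0=\mathrm{diag}(s)v+(I-\mathrm{diag}(s)Q^{-1})(\psi(v)+\beta\mathbf 1).$$

Since $\beta\ge r/C$ on compact sets, this gives (b).

The rows of $[BH,\ \mathrm{diag}(z/2)]$ are orthogonal to those of $[A,\ 0]$ and have Gram matrix $Q$. Together these rows span the gradients of the equations defining $M$, so $M$ is a manifold. The tangential part of $(\nabla\theta,0)$ has squared norm $|p|^2-p'B'Q^{-1}Bp=\gamma$. This proves (c). ◁

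**Proof of Claim 1:** We use the scalar case of Yomdin's quantitative Sard theorem [23, Theorem 9.2]. Let $f$ be a $C^q$ function on a closed ball of $\mathbb R^d$, and let $0<\varepsilon\le1$. Then the values of $f$ at points where $|\nabla f|\le\lambda$ can be covered by

$$C_f\big(\varepsilon^{-d/q}+\lambda\varepsilon^{-1-(d-1)/q}\big)$$

intervals of length $\varepsilon$, where $C_f$ does not depend on $\varepsilon$ or $\lambda$.

Apply this with $q=2d$ and $\varepsilon=\lambda$ in finitely many charts covering the compact part of $M$ above $S_0$. By Lemma 2.1(c), at most $C\lambda^{-1/2}$ points of $\lambda\mathbb Z$ are values of $\theta$ on $S_0\cap\{\gamma<\lambda^2\}$. An interval of length $\zeta^3$ contains at least $\zeta^3/\lambda-1$ points of $\lambda\mathbb Z$, which is more. ◁

**Proof of Claim 2:** We first move away from the boundary of $S$. The field

$$W=\frac{\mathbf 1'v}{\gamma}\,G\nabla\theta'-P'\mathbf 1$$

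satisfies $AW=0$ and $\nabla\theta W=0$. On $\{\theta=c\}$ we have $|W|\le C\lambda^{-2}$ and, by (A.1), $\nabla s_iW\ge1-C\lambda^{-2}s_i$. Its forward flow therefore preserves $\{\theta=c\}$ and increases $s_i$ at rate at least $1/2$ whenever $s_i\le\lambda^3$. In time $\lambda^3$ it moves points by at most $C\lambda$.

Let $\Xi$ be the image of the given component under the time-$\lambda^3$ map, together with the orbit of $x$ up to that time. The set $\Xi$ is connected and contains both $x$ and a point with $r>2\zeta$. On $\Xi$,

$$\sigma\ge(\lambda^3/2)^k\ge4\varphi,\qquad r\ge\lambda^2/2\ge4\varphi.$$

Take a shortest chain $x=z_0,z_1,\dots,z_q$ in $\Xi$ with steps at most $\delta/10$ and $r(z_q)\ge2\zeta$. Its even-numbered points are $\delta/10$-separated, so $q\le C\delta^{-n}$. Also $r(z_i)\le2\zeta+C\delta$ for all $i$. Hence within distance $\delta$ of the chain we have $2\varphi\le r\le3\zeta$ and $\sigma\ge2\varphi$. Within distance $\delta$ of $z_q$, the gate equals one. Choose a grid point $a$ with $|a-z_q|\le\sqrt n\,\delta^2$.

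If $y\in\{\theta=c\}$ and $|y-z_i|\le\delta$, Taylor's formula for $h$ and $\theta$, together with $|p|\ge\varphi/C$, gives

$$|(I-\Pi(y))(z_i-y)|\le C|z_i-y|^2/\varphi. \tag{A.2}$$

We choose the letters of $w$ successively. We keep a current point $y$, initially $x$, and a target $z_i$ with $|y-z_i|\le\delta/5$. We stop as soon as $|y-a|\le3\delta/4$, which happens at the latest when the target becomes $z_q$.

If $|y-z_i|\le\delta/10$, we pass to the next target. Otherwise, by (A.2), some $e\in\{\pm e_1,\dots,\pm e_n\}$ satisfies

$$e'\Pi(y)(z_i-y)\ge\frac{|z_i-y|}{2\sqrt n}.$$

We take $e$ as the next letter. During its unit time, the point moves by at most $C\delta^2$, and all three cut-offs in the first line of (2.7) equal one. The last inequality persists with $3\sqrt n$ in place of $2\sqrt n$. Thus the distance to the target decreases by at least $\delta^2\varphi/C$.

The procedure stops after at most $C\delta^{-n-1}/\varphi\le L$ letters, and we fill the rest of $w$ with zeros. At $y=\Psi(x)$, the gate equals one and $|\xi|\le3/4$. By (A.2), $|(I-\Pi)\xi|\le C\delta/\varphi$. Hence $D(y)\ge1/4$. ◁

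**Proof of Claim 3:** Let $V=\Pi(a-x)$. Along $V$ we have $\dot\xi=-\Pi\xi$, so $\frac{d}{dt}|\xi|^2=-2|\Pi\xi|^2$. Where $D>0$, we have

$$r>\zeta,\qquad \sigma>\varphi,\qquad |\xi|<1,\qquad |(I-\Pi)\xi|^2<1/16.$$

There, the derivative of the gate along $V$ is $O(\delta/\varphi)$. So is the derivative of $\xi'(I-\Pi)\xi$, because $(I-\Pi)\Pi=0$. Since $4/25-1/16>1/11$, it follows that

$$|\Pi\xi|^2\ge\frac1{11}\quad\text{and}\quad\nabla D\,V\ge\frac16\qquad\text{where }D>0\text{ and }|\xi|\ge\frac25. \tag{A.3}$$

Let $R$ be the time-one map of $X_{L+1}=T_{4\nu}\psi(D)V$. If $D(y)\le0$, then $R(y)=y$.

If $D(y)>0$, the orbit of $y$ stays in $\{D>0\}$, since all other points are equilibria, and $|\xi|$ does not increase along it. If moreover $|\xi(y)|>1/2$, then $D(y)\ge\eta_\nu$, because $y\notin E_\nu$. By (A.3), as long as $|\xi|>1/2$, the function $D$ increases and

$$\frac{d}{dt}|\xi|^2\le-\frac2{11}\,T_{4\nu}\,e^{-T_{4\nu-2}}<-1.$$

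So whenever $D(y)>0$, the point $R(y)$ has $|\xi|\le1/2$ and $r>\zeta$. In particular, it is fixed by $\Psi^{-1}$.

By (B), only trial $\nu$ acts during its interval, and $|F_0/r|\le C/\varphi$ there. Without the term $F_0/r$ in (2.11), the three stages of the trial would be exactly $\Psi$, $R$ and $\Psi^{-1}$. All pulses preserve $S_0$. Gronwall's inequality and (2.12) therefore bound each of

$$|y-\Psi(x)|,\qquad|\Psi^{-1}(y)-x|,\qquad|x^+-\Psi^{-1}(R(y))|$$

by $CL\tau_\nu\varphi^{-1}e^{CT_{4\nu}}\le\varepsilon_\nu/2$. The three assertions follow. ◁

**Proof of Claim 4:** Where $p\ne0$, the coarea formula gives $\mathrm{vol}=\int\mathrm{vol}_c\,dc$, where $\mathrm{vol}_c$ is surface measure on $\{\theta=c\}$ divided by $|p|$. A flow along which $\theta$ changes at a constant rate maps level sets to level sets. By Liouville's formula, its Jacobian with respect to these measures is the exponential of the integrated divergence. We use this three times.

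First, follow $F_0/r$ from $S_0\cap\{\theta=c,\ r\ge\zeta\}$ for time $\zeta^3$. The orbits stay in $S_0\cap\{r\ge\zeta/2\}$, where the divergence is bounded by $C\zeta^{-2}$. The swept volume is at most $\mathrm{vol}(S_0)$, so

$$\mathrm{vol}_c(S_0\cap\{r\ge\zeta\})\le C\zeta^{-3}. \tag{A.4}$$

Second, follow $V=\Pi(a-x)$ from $E_\nu$ for time at most $1/5$. Then $|\xi|\ge e^{-1/5}/2>2/5$, and $D$ increases at rate at least $1/6$ by (A.3). The orbits thus keep $r>\zeta$ and $\sigma>\varphi$, and remain in $S_0$. The images of $E_\nu$ at the times $0,6\eta_\nu,12\eta_\nu,\dots$ not exceeding $1/5$ are pairwise disjoint. Since $|\mathrm{div}V|\le C$ along these orbits, (A.4) gives

$$\mathrm{vol}_c(E_\nu)\le C\eta_\nu\zeta^{-3}. \tag{A.5}$$

Third, suppose that trial $\nu$ is ambiguous for $x_0$, and follow (2.11) from $x_0$ to the level $\bar b_\nu$. Later generations do not act, because $r>\varphi/2$. Later trials of the same generation lie at lower levels. So only trials with smaller numbers and the first $L$ pulses of trial $\nu$ act, each at most once.

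The profiles in (2.8) are non-negative and have integral one. Their gradients do not contribute to the divergence, because $\nabla\theta X_i=0$. By (2.12) and (2.13), the integrated divergence is bounded in absolute value by

$$C\varphi^{-2}+L+C\sum_{\mu<\nu}T_{4\mu}\le CT_{4\nu-4},$$

where the finitely many early generations are absorbed in $C$. Apply (A.5) at the level $\bar b_\nu$ and integrate over the initial level. This yields

$$\mathrm{vol}\{x_0\in S_0\setminus\Phi:\ \nu\text{ is ambiguous for }x_0\}\le\frac{C\zeta^{-3}e^{CT_{4\nu-4}}}{T_{4\nu-2}}\le2^{-\nu}$$

for all large $\nu$. The claim follows from the Borel-Cantelli lemma. ◁
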